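# Spherical Codes and the Optimal Dimensionality Dependent Margin Bound at a Fixed Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin and Wang showed that the PAC-Bayes margin bound for linear classifiers improves in finite dimension. We determine how far such an improvement can go when the normalized margin $\gamma$ is fixed. In dimension $d$, the worst-case expected error of classifiers with margin $\gamma$ on all $n$ training examples is $(\ln F\pm O_\gamma(\ln\ln 16F))/n$. Here $F$ is the largest number of subsets, of size bounded in terms of $\gamma$, that can be cut off with margin $\gamma$ from at most $n$ unit vectors in $\mathbb R^d$. For errors up to $1/2$, the upper bound extends to a $kl$ bound that allows margin violations and has no multiplicative factor.

For $\gamma>\sqrt2-1$ we identify $F$, up to a shift of the dimension by one and an additive one, with the size of an optimal spherical code, capped at $n$. For $\sqrt2-1<\gamma<1/2$, the best coefficient of $d/n$ in a margin bound is therefore exactly the asymptotic rate of spherical codes. We also find a phase transition. For classifiers without margin violations, the best complexity term not involving $n$ is bounded for $\gamma>1/2$, is asymptotic to $\ln d$ for $\gamma=1/2$, and is linear in $d$ for $\gamma<1/2$.

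## 1 Introduction

A margin bound certifies a linear classifier through the margins it attains on the training set. Early bounds used the fat-shattering dimension [2], and PAC-Bayes theory gave simpler and sharper ones [3, 4]. With no restriction on the dimension, the lower bound of Grønlund, Kamma and Larsen [5] and the upper bound of Larsen and Schalburg [6] now agree up to a constant factor, for margins below a small constant. With no restriction on the margin, Kontorovich and Larsen [7] showed that the VC bound for inhomogeneous halfspaces is tight up to a constant factor.

Other bounds use both quantities. The bound of Herbrich and Graepel [8] does so, but grows with the dimension. Jin and Wang [1] proved a bound that improves the dimensionality independent PAC-Bayes bound in every finite dimension and converges to it in the limit. Passing to deterministic classifiers costs them a multiplicative factor, and they asked for a dimensionality dependent bound without one.

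In this paper we ask for the best possible dependence on the dimension. We fix the margin $\gamma$ and prove upper and lower bounds for all $d$ and $n$. For classifiers with no margin violations they agree including the leading constant. Their difference is logarithmic in the main term, with a coefficient that depends on $\gamma$.

For $\gamma>\sqrt2-1$, the main term is the logarithm of the maximum size of a spherical code with inner products at most $1-2\gamma$, capped at $\ln n$. In this range, improving the margin bound and improving upper bounds on spherical codes are the same problem, up to the lower order term and a shift of the dimension by one. One direction holds at every margin: each margin bound implies a bound on codes.

Two earlier lines of work are close to ours. For binary classes, Hanneke [9] bounded the worst error of consistent classifiers in terms of the star number and the VC dimension. Those bounds have unspecified constants, and a gap that depends on the VC dimension. Our spherical codes play the role of the star number. In contrastive learning, Bangachev et al. [10] studied "constellations", which after a sign change include our configurations for cutting off single points. They constructed these from spherical codes and found the parameters for which large ones exist. The lifting used below, and the geometric threshold $1/2$, can be found there. Cutting off larger sets with a margin has been studied for retrieval [11]. Our contribution is to show that this geometry gives the generalization error with leading constant one.

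Section 2 reviews the background. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs follow the conclusion.

## 2 Background

Let $\mathcal D$ be a distribution on $(\mathbb R^d\setminus\{0\})\times\{-1,1\}$, with $d\ge2$, and let $\mathcal S$ consist of $n$ i.i.d. examples. As in [1], classifiers are homogeneous and margins are normalized. An example then matters only through the unit vector $z=yx/\|x\|$. For a unit vector $w$ and $\gamma\in(0,1]$, put
$$er_{\mathcal D}(w)=P_{\mathcal D}(\langle w,z\rangle\le0),\qquad er_{\mathcal S,\gamma}(w)=P_{\mathcal S}(\langle w,z\rangle<\gamma).$$
Thus a zero margin counts as an error. We write $kl(q\|p)$ for the Bernoulli KL divergence. We set $kl_+(q\|p)=kl(q\|p)$ if $q<p$, and $kl_+(q\|p)=0$ otherwise. The usual measurability conventions are assumed.

**Theorem 2.1** ([1]). *Let $Q(\mu,w)$ be the stochastic classifier with weight vector drawn from $\mathcal N(\mu w,I)$. With probability at least $1-\delta$, for all $\mu>0$ and all unit $w$, its empirical and true errors satisfy*
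$$kl\big(er_{\mathcal S}(Q(\mu,w))\,\|\,er_{\mathcal D}(Q(\mu,w))\big)\le\frac{\frac d2\ln(1+\frac{\mu^2}d)+\ln\frac{n+1}\delta}{n}.$$

Suppose $er_{\mathcal S,\gamma}(w)=0$. Taking $\mu=\sqrt{2\ln n}/\gamma$ and using $er_{\mathcal D}(w)\le2er_{\mathcal D}(Q(\mu,w))$ gives
$$n\,er_{\mathcal D}(w)=O\Big(d\ln\Big(1+\frac{2\ln n}{\gamma^2d}\Big)+\ln\frac n\delta\Big).\tag{1}$$
For $\gamma\ge n^{-1/2}$, the bound of [6] gives $O(\gamma^{-2}\ln(e\gamma^2n)+\ln(e/\delta))$ for the same quantity.

To measure the room for improvement, define
$$R(n,d,\gamma)=\sup_{\mathcal D}\ \mathbb E\,\sup\{er_{\mathcal D}(w):er_{\mathcal S,\gamma}(w)=0\},\qquad \Psi(d,\gamma)=\sup_n\,nR(n,d,\gamma),$$
where an empty supremum is $0$. So $\Psi$ is the best complexity term that does not involve $n$. A union bound over a $\gamma/2$-net of the sphere gives $\Psi\le d\ln(1+4/\gamma)+1$. Like Theorem 2.1, these quantities concern all large margin classifiers at once. A particular algorithm, such as the SVM, can do better [12].

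Let $A(d,s)$ be the largest size of a *spherical code*, that is, a set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $s$. The following facts are classical.

**Proposition 2.2** (see [13, 14]). *We have $A(d,s)\le1-1/s$ for $s<0$, and $A(d,0)=2d$. For fixed $0<s<1$ and $d\to\infty$,*
$$\tfrac12\ln\tfrac1{1-s^2}-o(1)\le\tfrac1d\ln A(d,s)\le(1+\sigma)\ln(1+\sigma)-\sigma\ln\sigma+o(1),\qquad\sigma=\tfrac{1-\sqrt{1-s^2}}{2\sqrt{1-s^2}}.$$

To our knowledge, the true exponential rate is not known for any $s\in(0,1)$.

## 3 Theoretical Results

Throughout, $c$ denotes a positive constant that depends only on $\gamma$ and may change between occurrences. Let
$$K=\max\{1,\lfloor(1/\gamma-1)^2\rfloor\}.$$
Note that $K=1$ exactly when $\gamma>\sqrt2-1$.

Given unit vectors $z_1,\dots,z_m$, call $I\subseteq[m]$ *detachable* if some unit $w$ satisfies
$$\langle w,z_i\rangle\le0\quad(i\in I),\qquad\langle w,z_i\rangle\ge\gamma\quad(i\notin I).$$
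Let $F=F(n,d,\gamma)$ be the maximum number of detachable sets of size at most $K$, over all $m\le n$ and all unit vectors $z_1,\dots,z_m\in\mathbb R^d$. Vectors $w$ that detach different sets are at distance at least $\gamma$. Hence
$$2\le F\le\min\{(n+1)^K,\ (1+2/\gamma)^d\}.\tag{2}$$

Our first theorem is a margin bound for deterministic classifiers with complexity $\ln F$.

**Theorem 3.1.** *Fix $\gamma\in(0,1]$. For all $n,d,\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every unit vector $w$ satisfies*
$$n\,kl_+\big(er_{\mathcal S,\gamma}(w)\,\|\,\min\{er_{\mathcal D}(w),\tfrac12\}\big)\le\ln\frac F\delta+c\ln\ln\frac{16F\,(1+n\,er_{\mathcal S,\gamma}(w))}\delta.\tag{3}$$

Neither error in (3) carries a multiplicative factor. By (2), the right side stays bounded as $d\to\infty$. So for a fixed margin, and errors up to $1/2$, this is a bound of the kind requested in [1]. The next theorem shows that its complexity term cannot be improved at zero empirical margin error, apart from the lower order term.

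**Theorem 3.2.** *Fix $\gamma\in(0,1]$. For all $n,d$ there is a distribution $\mathcal D$ such that, with probability at least $1-c/\ln(16F)$, some unit vector $w$ has*
$$er_{\mathcal S,\gamma}(w)=0\qquad\text{and}\qquad \frac{\ln F-c\ln\ln(16F)}n\le er_{\mathcal D}(w)\le\frac12.$$

**Corollary 3.3.** *For fixed $\gamma\in(0,1]$ and all $n,d$,*
$$|\,nR(n,d,\gamma)-\ln F\,|\le c\ln\ln(16F).$$

The quantity $F$ counts far fewer patterns than a growth function does. It only involves classifiers that misclassify at most $K$ points and leave no point in the margin region. A bad classifier may violate both conditions on fresh data. The main step of the upper bound shows that its errors nevertheless lie in a short list determined by at most $K$ of them.

### 3.1 The Connection with Spherical Codes

**Proposition 3.4.** *Let $A_-=\min\{n,A(d-1,1-2\gamma)\}$ and $A_+=\min\{n,A(d,1-2\gamma)\}$. Then $F\ge A_-$ for every $\gamma\in(0,1]$, and $F\le1+A_+$ for $\gamma>\sqrt2-1$.*

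Together with Corollary 3.3, this gives the result in the title.

**Theorem 3.5.** *For every fixed $\gamma\in(0,1]$ and all $n,d$,*
$$nR(n,d,\gamma)\ge\ln A_--c\ln\ln(16A_-).$$
*If $\gamma>\sqrt2-1$, then also*
$$nR(n,d,\gamma)\le\ln A_++c\ln\ln(16A_+).$$
*In particular, for $\sqrt2-1<\gamma<1/2$,*
$$\limsup_{d\to\infty}\frac{\Psi(d,\gamma)}d=\limsup_{d\to\infty}\frac{\ln A(d,1-2\gamma)}d,$$
*and the same holds with $\liminf$ on both sides.*

The question motivating [1] was whether margin bounds are intrinsically independent of the dimension. For bounds of order $1/n$, the answer depends on the margin.

**Corollary 3.6.** *For fixed $\gamma$ and $d\to\infty$,*
$$\Psi(d,\gamma)=\begin{cases}O_\gamma(1),&1/2<\gamma\le1,\\ \ln d+O(\ln\ln d),&\gamma=1/2,\\ \Theta_\gamma(d),&0<\gamma<1/2.\end{cases}$$

## 4 Examples

We illustrate the results at three margins.

1. **Margin $0.45$.** Theorem 3.5 and Proposition 2.2 give $0.005\,d\le\Psi(d,0.45)\le0.018\,d$ for all large $d$. The net bound is about $2.29\,d$, while (1) and the bound of [6] grow with $n$. Finding the exact coefficient is equivalent to finding the rate of spherical codes with inner products at most $0.1$.

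2. **Margin $1/2$.** With $m=\min\{n,d\}$ we have $nR=\ln m+O(\ln\ln 16m)$. Take $d=\lceil\ln^2n\rceil$. The true worst-case error is then $(2+o(1))\ln\ln n/n$. The minimum of (1), the bound of [6], the net bound and the VC bound is of order $\ln n/n$.

3. **Margin $1/4$.** Here $A(d-1,1/2)$ is the kissing number of $\mathbb R^{d-1}$. A bound $R(n,d,1/4)\le\beta d/n$, valid for all $n$ and all large $d$, implies that kissing numbers are at most $e^{(\beta+o(1))d}$.

## 5 Conclusion

For each fixed margin, we determined the optimal dimensionality dependent complexity term at zero empirical margin error, up to a term logarithmic in itself. It is the logarithm of a geometric extremal number. For $\gamma>\sqrt2-1$ that number is essentially the size of an optimal spherical code, capped at $n$.

The results have two limitations. First, our constant $c$ is large. It diverges as $\gamma\to0$, and as $\gamma$ decreases to any of the values $1/(1+\sqrt k)$ with $k\ge2$. So (3) is not intended as a numerical certificate. Second, for $\gamma\le\sqrt2-1$ we show only that $\Psi(d,\gamma)$ is at least the logarithm of the code size, to leading order, and that both are linear in $d$. Whether they have the same leading coefficient remains open.

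## Proofs

We first prove five lemmas. Let $\gamma_*=1/(1+\sqrt{K+1})$. The definition of $K$ gives $\gamma_*<\gamma$. Fix $\theta=(\gamma+\gamma_*)/2$. For a finite indexed family of unit vectors $z_i$, write
$$\mathrm{Err}(w)=\{i:\langle w,z_i\rangle\le0\},\qquad\mathrm{Low}(w)=\{i:\langle w,z_i\rangle<\theta\}.$$

**Lemma A.1.** *Let $\mathcal H$ be a nonempty family of $(K+1)$-sets of indices. Suppose each member is contained in $\mathrm{Err}(w)$ for some unit $w$ with $|\mathrm{Low}(w)|\le b$. Then some $K$-set lies in at least one and at most $2b/(\theta-\gamma_*)$ members of $\mathcal H$.*

*Proof.* Put $k=K+1$. Let $m$ be the smallest positive number of members containing a $K$-set, and let $\theta'=\theta-2b/m$. We must show that $\theta'\le\gamma_*$.

Let $\Omega$ be the set of ordered $k$-tuples whose underlying set is in $\mathcal H$, with the uniform measure. For $\omega\in\Omega$, let $w(\omega)$ be a vector as in the hypothesis. Put $f_i(\omega)=z_{\omega_i}$ and $f=\sum_if_i$. We regard these as elements of $L^2(\Omega;\mathbb R^d)$. Let $\bar w=\mathbb Ew$ and $\bar z=\mathbb Ef_i$. The latter does not depend on $i$.

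Let $P_i$ be conditional expectation given all coordinates except the $i$th, and let $P=\frac1k\sum_iP_i$. This operator is self-adjoint with spectrum in $[0,1]$. It describes the stationary chain $\omega^0,\omega^1,\dots$ that resamples one uniformly chosen coordinate at each step. We claim that
$$\mathbb E\langle w(\omega^t),f_i(\omega^0)\rangle-\langle w,f_i\rangle\ge\theta'\big(1-(1-1/k)^t\big).\tag{4}$$
Condition on the coordinates chosen in the first $t$ steps. Every state is still uniform. There are two cases.

- If $i$ was never chosen, then $f_i(\omega^0)=f_i(\omega^t)$, so the conditional expectation equals $\langle w,f_i\rangle$.
- Suppose $i$ was first chosen at step $\tau$. Given the other coordinates of $\omega^{\tau-1}$, the index $\omega_i^0=\omega_i^{\tau-1}$ is uniform on at least $m$ values and independent of $\omega^t$. It therefore lies in $\mathrm{Low}(w(\omega^t))$ with probability at most $b/m$. The conditional expectation is at least $\theta'$.

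Since $\langle w,f_i\rangle\le0$, this proves (4). Summing over $i$,
$$-\langle w,(I-P^t)f\rangle\ge k\theta'\big(1-(1-1/k)^t\big).$$
The binomial series gives $\sqrt{1-x}=\sum_{t\ge1}a_t(1-x^t)$ on $[0,1]$, with $a_t\ge0$. Hence
$$-\langle w,(I-P)^{1/2}f\rangle\ge\sqrt k\,\theta'.$$
We may replace $w$ by $w-\bar w$ here, because $(I-P)^{1/2}$ is self-adjoint and annihilates constants. Since $(I-P_i)f_j=0$ for $j\ne i$,
$$\|(I-P)^{1/2}f\|^2=\frac1k\sum_i\|(I-P_i)f_i\|^2\le1-\|\bar z\|^2.$$
Thus $\sqrt k\,\theta'\le\sqrt{1-\|\bar w\|^2}\sqrt{1-\|\bar z\|^2}$.

Finally, each value of $\omega_i$ has probability at most $1/m$. Evaluating $w$ and $f_i$ at independent tuples therefore gives $\theta'\le\langle\bar w,\bar z\rangle\le\|\bar w\|\|\bar z\|$. Adding the two estimates and applying Cauchy–Schwarz gives $(1+\sqrt k)\theta'\le1$. □

The next lemma is the standard perceptron covering argument; see Zhang [15].

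**Lemma A.2.** *Given $m$ unit vectors and $\alpha<\beta$, there is a family of at most $(2m+1)^{4/(\beta-\alpha)^2}$ index sets with the following property. For every unit $w$, some member $G$ satisfies*
$$\{i:\langle w,z_i\rangle\le\alpha\}\subseteq G\subseteq\{i:\langle w,z_i\rangle<\beta\}.$$

*Proof.* Let $\epsilon=(\beta-\alpha)/2$ and start with $v=0$. While some $i$ has $|\langle w-v,z_i\rangle|\ge\epsilon$, add $\pm\epsilon z_i$ to $v$, using the sign of that inner product. Each step decreases $\|w-v\|^2$ by at least $\epsilon^2$. So there are at most $\epsilon^{-2}$ steps and at most $(2m+1)^{1/\epsilon^2}$ possible final vectors. Take $G=\{i:\langle v,z_i\rangle<\alpha+\epsilon\}$. □

**Lemma A.3.** *Let $b\ge2$, and let $\mathcal W$ be a set of unit vectors, each with $|\mathrm{Low}(w)|\le b$. Let $r$ be the number of sets of size at most $K$ that are contained in $\mathrm{Err}(w)$ for some $w\in\mathcal W$. Then there is a family of at most $rb^c$ sets such that each $w\in\mathcal W$ has a member $C$ with $\mathrm{Err}(w)\subseteq C\subseteq\mathrm{Low}(w)$.*

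*Proof.* Start with the family of all $(K+1)$-sets contained in some $\mathrm{Err}(w)$, $w\in\mathcal W$. While the family is nonempty, use Lemma A.1 to choose a $K$-set $I$ lying in between one and $cb$ of its members. Let $V(I)$ be the union of these members, and delete them. No $I$ is chosen twice. For every other set $I$ counted by $r$, put $V(I)=I$. This gives $r$ lists $V(I)$, each of size at most $K+cb$.

Every $\mathrm{Err}(w)$ is contained in one of the lists. This is clear if $|\mathrm{Err}(w)|\le K$. Otherwise, consider the first step that deletes a subset of $\mathrm{Err}(w)$. The set $I$ chosen at that step lies in $\mathrm{Err}(w)$. All sets $I\cup\{i\}$ with $i\in\mathrm{Err}(w)\setminus I$ are still present, so $\mathrm{Err}(w)\subseteq V(I)$.

Now apply Lemma A.2 inside each list, with $(\alpha,\beta)=(0,\theta)$. □

**Lemma A.4.** *Let $k\le K$ and $n_0+k\le n$, and draw $n_0+k$ i.i.d. examples. The probability that some unit $w$ has margin at least $\gamma$ on the first $n_0$ and misclassifies the last $k$ is at most $k!\,F/(n_0+1)^k$.*

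*Proof.* The event says that the last $k$ indices are detachable. By exchangeability, its probability is at most $F/\binom{n_0+k}k$. □

**Lemma A.5.** *Let $0\le q<p\le1/2$ and $\Delta=p-q$. Then $\Delta^2/(2p)\le kl(q\|p)\le2\Delta^2/p$. Suppose also that $0<\eta\le1/100$ and that $q',p'\in[0,1]$ satisfy $q'\le q+\eta p$ and $p'-q'\ge(1-\eta)\Delta$. Then*
$$kl(q'\|p')\ge(1-10\sqrt\eta)\,kl(q\|p).$$

*Proof.* With $v(u)=u(1-u)$, we have $kl(q\|p)=\int_0^\Delta t/v(q+t)\,dt$. The integrand lies between $t/p$ and $2\Delta/p$. This gives the first claim.

For $t\in[\sqrt\eta\Delta,(1-\eta)\Delta]$ we have $v(q+t)\ge\sqrt\eta\,p/2$. Since $v$ is 1-Lipschitz and increases on $[0,1/2]$,
$$v(q'+t)\le v(q+t)+\eta p\le(1+2\sqrt\eta)\,v(q+t).$$
The rest of $[0,\Delta]$ has length at most $2\sqrt\eta\Delta$, so it contributes at most $8\sqrt\eta\,kl(q\|p)$ to the integral. Therefore
$$kl(q'\|p')\ge\frac{1-8\sqrt\eta}{1+2\sqrt\eta}\,kl(q\|p)\ge(1-10\sqrt\eta)\,kl(q\|p).\qquad\square$$

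**Proof of Theorem 3.1.** We use a long ghost sample, as in [16], and Dudley's method of bounding packings by subsampling [17]. We also use Hoeffding's theorem that the Chernoff and Bernstein bounds remain valid for sampling without replacement [18].

The left side of (3) is at most $n\ln2$, so we may assume $n\ge2K$. For $J\in\{1,2,4,\dots\}$, put
$$L=\ln(16FJ/\delta)>3,\qquad\Lambda=\ln(F/\delta)+c_0\ln L.$$
The constant $c_0\ge2$ is chosen last, and no other constant depends on it. Since $L>3$, constant factors can be absorbed into $L^c$.

Let $\mathcal E_J$ be the event that, for some $w$, the numbers $q=er_{\mathcal S,\gamma}(w)$ and $p=\min\{er_{\mathcal D}(w),1/2\}$ satisfy
$$q<p\le\tfrac12,\qquad J\le1+nq<2J,\qquad n\,kl(q\|p)>\Lambda.\tag{5}$$
It suffices to prove $P(\mathcal E_J)\le\delta/L^2$, because $\sum_JL^{-2}<1$.

Write $\Delta=p-q$. By (5) and Lemma A.5, $(n\Delta)^2\ge np=nq+n\Delta$. This gives $n\Delta\ge1$, and then
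$$np\ge J,\qquad n\Delta\ge\sqrt J,\qquad p\le3\sqrt J\,\Delta.\tag{6}$$
Set
$$\eta=(60L)^{-2},\quad n_0=\lfloor\eta n/J\rfloor,\quad n_1=n-n_0,\quad M=\lceil3\sqrt J/\eta\rceil,\quad N=Mn_1,\quad\delta'=\frac\delta{16L^2}.$$

*Step 1: symmetrization.* Let $\mathcal S_0$ be the first $n_0$ training examples. Let $\mathcal W_0$ be the set of unit vectors with margin at least $\gamma$ on all of $\mathcal S_0$.

Add $N-n_1$ fresh examples to the other $n_1$ training examples, and list them in random order as $z_1,\dots,z_N$. The set $T$ of positions of the training examples is a uniform $n_1$-subset of $[N]$. It is independent of $\mathcal S_0$ and the $z_i$. For $G\subseteq[N]$, write
$$\nu(G)=|G|/N,\qquad\hat\nu(G)=|G\cap T|/n_1.$$

On $\mathcal E_J$, choose a witness $w$ without regard to the order of $\mathcal S$. It has fewer than $2J$ margin violations, so $w\in\mathcal W_0$ with conditional probability at least $1-2Jn_0/n\ge1/2$. Independently, with probability at least $1/2$, it misclassifies at least $\lfloor(N-n_1)p\rfloor$ fresh examples. In that case (6) gives
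$$\nu(\mathrm{Err}(w))\ge p-p/M-1/N\ge p-2\eta\Delta.$$
Thus $P(\mathcal E_J)\le4P(\mathcal E')$, where $\mathcal E'$ is the event that some $w\in\mathcal W_0$ and some $q,p$ obeying (5) satisfy
$$\nu(\mathrm{Err}(w))\ge p-2\eta\Delta,\qquad\hat\nu\{i:\langle w,z_i\rangle<\gamma\}\le\frac{nq}{n_1}.\tag{7}$$
Since $qn_0\le2\eta$ and $n_1\ge n/2$, we have
$$nq/n_1\le\min\{q+4\eta\Delta,\ 4J/n\}.\tag{8}$$

*Step 2: a coarse cover.* Call a subset of $[N]$ *exposed* if it lies in $\mathrm{Err}(w)$ for some $w\in\mathcal W_0$. Let $U$ be the union of the exposed sets. Lemma A.4 gives $\mathbb E|U|\le FN/(n_0+1)\le FMJ/\eta$. By Markov's inequality, $\ln(2|U|+1)\le cL$ except with probability $\delta'$. Fix $\mathcal S_0$ and $z_1,\dots,z_N$ for which this holds.

Apply Lemma A.2 on $U$ with $(\alpha,\beta)=(\theta,\gamma)$. We obtain a family $\mathcal G$ with $\ln|\mathcal G|\le cL$, and for each $w\in\mathcal W_0$ a member $G_w$ such that
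$$\mathrm{Err}(w)\subseteq\mathrm{Low}(w)\cap U\subseteq G_w\subseteq\{i:\langle w,z_i\rangle<\gamma\}.$$
By Bernstein's inequality and a union bound, except with probability $\delta'$ over $T$,
$$|\nu(H)-\hat\nu(H)|\le c\big(\sqrt{\nu(H)L/n}+L/n\big)\tag{9}$$
for every $H$ of the form $G$ or $G\setminus G'$ with $G,G'\in\mathcal G$.

Suppose that (9) holds and that $w$ witnesses $\mathcal E'$. By (7) and (8), $\hat\nu(G_w)\le4J/n$ and $\hat\nu(G_w)\le\nu(\mathrm{Err}(w))$. The first inequality and (9) give $\nu(G_w)\le c(J+L)/n$. The second gives $\nu(G_w\setminus\mathrm{Err}(w))\le\nu(G_w)-\hat\nu(G_w)$. Applying (9) again, there is a constant $c_1\ge1$ such that
$$\nu(G_w)\le c_1JL/n,\qquad\nu(G_w\setminus\mathrm{Err}(w))\le c_1L\sqrt J/n.\tag{10}$$
Let $\mathcal W$ be the set of all $w\in\mathcal W_0$ that satisfy (10). This set does not depend on $T$.

*Step 3: a cover of the right size.* We construct a family $\mathcal C$, not depending on $T$, with two properties. First, $\mathbb E|\mathcal C|\le FL^c$, where $\mathcal C$ is taken to be empty if the bound on $|U|$ fails. Second, whenever (9) holds, each witness of $\mathcal E'$ has some $C\in\mathcal C$ with
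$$\hat\nu(C)\le q+7\eta p,\qquad\nu(C)-\hat\nu(C)\ge(1-7\eta)\Delta.\tag{11}$$

Choose a sufficiently large constant $c_2$, and then a sufficiently large $c_3\ge c_2$. Put
$$h=c_3L^5,\qquad J_0=(c_1Lh)^2,\qquad\xi=\frac J{hn}.$$
Let $\rho=1$ if $J\le J_0$. Otherwise let $\rho=c_2L/(\xi N)$, which is at most $1$. In both cases $\rho N/(n_0+1)\le L^c$.

Let $Y$ contain each index of $[N]$ independently with probability $\rho$. Let $r$ count the exposed subsets of $Y$ of size at most $K$, and let $\bar r$ be its expectation over $Y$ alone. Averaging also over $\mathcal S_0$ and the $z_i$, Lemma A.4 gives
$$\mathbb E\bar r\le F\sum_{k=0}^K\Big(\frac{\rho N}{n_0+1}\Big)^k\le FL^c.$$
So for the first property it is enough to obtain $|\mathcal C|\le\bar rL^c$.

*Case $J\le J_0$.* Here $r=\bar r$, and (10) gives $|G_w|\le c_1JLM\le L^c$ for $w\in\mathcal W$. Apply Lemma A.3 to $\mathcal W$ on the index set $U$. It gives a family $\mathcal C$ of at most $\bar rL^c$ sets such that each $w\in\mathcal W$ has a member with $\mathrm{Err}(w)\subseteq C\subseteq G_w$. Now (7) and (8) imply (11).

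*Case $J>J_0$.* Here (10) gives $\nu(G_w\setminus\mathrm{Err}(w))\le\xi$ for $w\in\mathcal W$. Let $\mathcal C$ be a maximal subfamily of $\{G_w:w\in\mathcal W\}$ whose distinct members satisfy $\nu(G\triangle G')>10\xi$. Fix one representative $w\in\mathcal W$ for each member. Consider the following conditions, for all representatives $w$ and all other representatives $w'$:
$$|(G_w\triangle G_{w'})\cap Y|>5c_2L,\qquad|(G_w\setminus\mathrm{Err}(w))\cap Y|\le2c_2L,\qquad|G_w\cap Y|\le2c_1c_2L^2h.$$
Since $\rho\xi N=c_2L$, the Chernoff bound shows that each fails with probability at most $e^{-c_2L/3}$. There are at most $3|\mathcal G|^2$ conditions, so for large $c_2$ all hold with probability at least $2/3$. Also $r\le2\bar r$ with probability at least $1/2$. Fix a set $Y$ with all these properties.

Apply Lemma A.3 to the representatives on the index set $Y\cap U$. It gives at most $\bar rL^c$ sets, and for each representative one of them lies between $\mathrm{Err}(w)\cap Y$ and $G_w\cap Y$. Two representatives cannot share such a set, since then $|(G_w\triangle G_{w'})\cap Y|\le4c_2L$. Hence $|\mathcal C|\le\bar rL^c$.

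Now assume (9), and let $w$ witness $\mathcal E'$. By maximality, some $C\in\mathcal C$ has $\nu(C\triangle G_w)\le10\xi$. By (9), the deviations $|\nu-\hat\nu|$ on $C\setminus G_w$ and on $G_w\setminus C$ sum to at most
$$2c\big(\sqrt{10\xi L/n}+L/n\big)\le\eta\sqrt J/n\le\eta\Delta$$
when $c_3$ is large. Likewise $10\xi\le\eta J/n\le\eta p$. Therefore
$$\hat\nu(C)\le\hat\nu(G_w)+2\eta p,\qquad\nu(C)-\hat\nu(C)\ge\nu(G_w)-\hat\nu(G_w)-\eta\Delta.$$
With (7) and (8), this proves (11).

*Step 4: the union bound.* Apply Lemma A.5 to (11), with $7\eta$ in place of $\eta$. Since $n_1\ge(1-\eta)n$ and $30\sqrt\eta=1/(2L)$,
$$n_1\,kl_+(\hat\nu(C)\|\nu(C))\ge(1-30\sqrt\eta)\Lambda\ge\ln\frac F\delta-\frac12+\frac{c_0}2\ln L.$$
For a fixed $C$, the Chernoff bound shows that the left side is at least $t>0$ with probability at most $e^{-t}$. The probability that some $C\in\mathcal C$ satisfies the displayed inequality is thus at most
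$$\mathbb E|\mathcal C|\cdot e^{1/2}(\delta/F)L^{-c_0/2}.$$
This is at most $\delta'$ for large $c_0$. Including the two exceptional events of Step 2, we get $P(\mathcal E')\le3\delta'$. So $P(\mathcal E_J)\le12\delta'\le\delta/L^2$. □

**Proof of Theorem 3.2.** As in [5, 7], the bad classifier errs on points that the sample misses. To obtain the leading constant, we fit the masses of the points to the branching of an extremal family.

Let $L=\ln(16F)$. We may assume that $F$ exceeds any given constant depending on $\gamma$, since otherwise the claim is vacuous for large $c$. Take vectors $z_1,\dots,z_m$ that attain $F$. By (2), $F\le(m+1)^K$, so we may assume $n\ge m\ge L^3\ge4KL$. For some $k\in\{1,\dots,K\}$, at least $(F-1)/K$ detachable sets have size $k$.

Choose disjoint sets $V_1,\dots,V_k\subseteq[m]$ uniformly at random, each of size $\lfloor m/(2kL)\rfloor$. A given $k$-set has one element in each of them with probability at least $(4kL)^{-k}$. Fix a choice for which at least $F/L^c$ detachable sets have this property.

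View these sets as tuples in $V_1\times\dots\times V_k$, and form the tree of their prefixes. For $i=k,k-1,\dots,1$, prune as follows. Group the nodes of depth $i-1$ by the dyadic interval $[D,2D)$ that contains their number of children. Keep only the group with the most leaves below it, along with its ancestors and descendants, and call its parameter $D_i$.

Each round keeps at least a $1/(1+\log_2F)$ fraction of the leaves. It does not change the degrees of the surviving deeper nodes. In the final tree, each node of depth $i-1$ has between $D_i$ and $2D_i$ children. Hence $\prod_iD_i\ge F/L^c$.

Put $\lambda_i=\max\{0,\ln(D_i/L)\}\le L$ and $n'=n(1+1/L)$. Give each index in $V_i$ mass $\lambda_i/n'$. These masses sum to at most $1/2$. Put the remaining mass on one index outside $\bigcup_iV_i$. Index $j$ stands for the example $(z_j,+1)$.

Draw a sample whose size is Poisson with mean $n'$. Indices are missed independently, and an index in $V_i$ is missed with probability $\min\{1,L/D_i\}$. Walk down from the root, each time moving to a child whose new index was missed. The $V_i$ are disjoint, so each step fails with probability at most $e^{-L}$.

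By Chebyshev's inequality, the sample has fewer than $n$ elements with probability at most $2L^2/n\le2/L$. So an i.i.d. sample of size $n$ misses all indices of some leaf with probability at least $1-c/L$.

The vector $w$ that detaches this leaf has $er_{\mathcal S,\gamma}(w)=0$. Its error is at most $1/2$, and
$$er_{\mathcal D}(w)=\frac{\sum_i\lambda_i}{n'}\ge\frac{\ln F-c\ln L}{n(1+1/L)}\ge\frac{\ln F-c\ln L-1}n.$$
Enlarging $c$ completes the proof. □

**Proof of Corollary 3.3.** The lower bound follows from Theorem 3.2, whose failure probability costs at most an additive constant in $nR$.

For the upper bound, let $Z$ be the inner supremum in the definition of $R$. Apply Theorem 3.1 with $\delta=e^{-t}$, and use $kl(0\|p)\ge p$. With probability at least $1-e^{-t}$,
$$n\min\{Z,1/2\}\le\ln F+c\ln\ln(16F)+ct.$$
Integrating over $t$ gives the required bound on $n\,\mathbb E\min\{Z,1/2\}$.

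By (2), the right side at $t=\ln n$ is below $n/2$ once $n$ exceeds a constant depending on $\gamma$. Then $P(Z>1/2)\le1/n$, so removing the truncation costs at most $1$. For smaller $n$, use $nR\le n$. □

**Proof of Proposition 3.4.** Take a code $u_1,\dots,u_{A_-}$ in $\mathbb R^{d-1}$ with inner products at most $1-2\gamma$. Lift it, as in [10], to
$$z_i=(1,-u_i)/\sqrt2,\qquad w_i=(1,u_i)/\sqrt2.$$
Then $\langle w_i,z_j\rangle=(1-\langle u_i,u_j\rangle)/2$. This is $0$ for $i=j$ and at least $\gamma$ otherwise. All singletons are detachable, so $F\ge A_-$.

Now let $\gamma>\sqrt2-1$, so that $K=1$, and take any unit vectors $z_1,\dots,z_m$ with $m\le n$. For each detachable singleton $\{i\}$, choose a witness $w_i$. We use the sum and difference coordinates familiar from Minty's treatment of monotone operators:
$$u_i=(w_i-z_i)/2,\qquad v_i=(w_i+z_i)/2.$$
Then $\|u_i\|^2+\|v_i\|^2=1$ and $\|u_i\|^2\ge1/2$. For $i\ne j$,
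$$\langle v_i,v_j\rangle-\langle u_i,u_j\rangle=\tfrac12\big(\langle w_i,z_j\rangle+\langle w_j,z_i\rangle\big)\ge\gamma.$$
Put $t=\|u_i\|\|u_j\|\ge1/2$. By Cauchy–Schwarz, $\|v_i\|\|v_j\|\le1-t$. Hence
$$\frac{\langle u_i,u_j\rangle}t\le\frac{1-\gamma}t-1\le1-2\gamma.$$
The vectors $u_i/\|u_i\|$ therefore form a spherical code in $\mathbb R^d$. So at most $A_+$ singletons are detachable, and the empty set adds at most one. □

**Proof of Theorem 3.5.** Substitute Proposition 3.4 into Corollary 3.3. For the lower bound, note that $\ln x-c\ln\ln(16x)$ is increasing for large $x$, and that bounded values of $A_-$ are covered by enlarging $c$. For the last assertion, take the supremum over $n$. The error terms are $O_\gamma(\ln d)$ by Proposition 2.2, and replacing $d$ by $d-1$ changes neither the upper nor the lower limit. □

**Proof of Corollary 3.6.** For $\gamma\ge1/2$, combine Theorem 3.5 with the first two statements of Proposition 2.2. For $\gamma<1/2$, the lower bound in Theorem 3.5 and Proposition 2.2 give
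$$\Psi(d,\gamma)\ge\Big(\tfrac12\ln\tfrac1{4\gamma(1-\gamma)}-o(1)\Big)d.$$
Corollary 3.3 and (2) give $\Psi(d,\gamma)=O_\gamma(d)$. □
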